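# A Trichotomy for Structural Results in Decentralized Control of Finite Networks with Finite-Range Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon teams in which any number of agents control a factored, finite-valued plant and observe some of its variables with fixed delays and perfect recall. The dependency graph is fixed, the transition probabilities may vary with time, each stage cost may depend on a bounded number of recent states and actions, and agents see one another's actions only through plant variables. We measure the best possible structural result by the least number of strategies that must be kept to include an exactly optimal one for every plant of horizon $T$, with real parameters of unrestricted precision. We prove that, for all sufficiently large fixed alphabets and cost ranges, the logarithm of this number is of order $T$, or between orders $T^2$ and $T^3$, or exponential in $T$. A polynomial-time graph test decides which case holds. In the first case, finite-state controllers of horizon-independent size are optimal. In the second they need not be, but person-by-person and prescription arguments yield beliefs of fixed dimension. In the third, every Boolean function of $\Omega(T)$ observed bits is part of the unique optimal strategy of some plant. Two agents with one-directional sharing and noisy sensors fall in the third case, even when their dynamics are decoupled.

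## I. Introduction

A team whose agents remember their observations has a number of strategies that is doubly exponential in the horizon. Since the work of Witsenhausen [2], the main response has been to seek *structural results*, which confine the search for an optimal strategy to a smaller family. Three kinds are familiar:

1. *Finite memory* suffices under delayed sharing of states [3], in networked Markov decision processes [4], and for independent, locally observed subsystems [5].
2. *A belief on a finite set* suffices under delayed sharing of observations [6], partial history sharing [7], and control sharing between locally observed subsystems [8].
3. *A belief on beliefs* suffices under one-sided sharing [9] and, as Dave, Venkatesh and Malikopoulos showed, under nested accessible information [1].

The third kind has a time-invariant domain, but its dynamic program (DP) ranges over a rapidly growing set of prescriptions. In [1], the belief on beliefs reduces to an ordinary belief when the dynamics are decoupled and the better informed agent observes its own state. More efficient representations in the other cases are left open. This raises a general question: for which combinations of dynamics and information can *any* structural result remove the doubly exponential search?

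Earlier converse results address other questions. Complexity classes are known for particular models [5], [13]. Graphical rules delete irrelevant observations [10], and such rules are complete for chance observations in soluble influence diagrams [11]; see [12] for the insoluble case. These rules do not address compression into recursive states. The closest analogue of our result is the classification of architectures for distributed synthesis [14], which concerns the decidability of logical specifications.

We answer the question for networks with a fixed dependency graph, fixed observation delays, finite alphabets, time-varying dynamics, and costs of bounded range in time. Actions are observed only through plant variables. Let $\mathcal N(T)$ be the least size of a set of strategies that contains an exactly optimal strategy for every plant of horizon $T$. We define, by a path condition, when an agent must *filter* a variable. Our main result, Theorem 4, is the following classification.

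| Filtered variables | $\log\mathcal N(T)$ | Optimal strategies |
|---|---|---|
| None | $\Theta(T)$ | Boundedly many memory states |
| Some, each seen by all agents coupled to it | $\Omega(T^2)$ and $O(T^3)$ | Beliefs of bounded dimension |
| One that a coupled agent does not see | $2^{\Theta(T)}$ | Arbitrary Boolean functions occur |

The lower bounds require the alphabets and the cost range to exceed constants that depend on the network, and they use parameters of unrestricted precision. The upper bounds use the two steps combined in [1]: a person-by-person reduction followed by a coordinator who issues prescriptions. Hence these two steps succeed on every network of our model where any method can avoid a doubly exponential set of candidates.

We borrow several ideas. Recent prescriptions serve as a state in [3], [6]. Parities along paths of a graph are used in [11], [12]. The test that two agents give equal answers to equal questions is the two-prover device of [13]. Counting sign patterns stage by stage, and storing a truth table in the digits of a parameter, come from learning theory [16], [17].

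Section II defines the model and the graph test. Section III proves the upper bounds, and Section IV proves the lower bounds. Section V states the classification and applies it to known models. Section VI concludes.

## II. Problem Formulation

A *network* has $N\ge1$ agents and a finite set $\mathcal V$ of variables. At time $t=0,\dots,T$, the *node* $(v,t)$ carries a random variable $X_t^v$, and agent $i$ takes an action $U_t^i$.

Each $v\in\mathcal V$ has a set of *parents* $(w,\ell)$, with $w\in\mathcal V$ and lag $\ell\in\{0,1\}$. The parent relation with lag $0$ is acyclic. Each $v$ also has a set $D_v$ of *driving* agents. Using independent noise, $X_t^v$ is drawn from a kernel $P_t^v$ given the parent values $X^w_{t-\ell}$ and the actions $U^j_{t-1}$, $j\in D_v$. We say that this kernel *contains* the node $(v,t)$ and its parent nodes. Terms with negative time are omitted throughout.

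Agent $i$ observes a set $O^i\subseteq\mathcal V$ with delays $d_v^i\ge0$. Its memory and action are
$$
M_t^i=\{X_s^v: v\in O^i,\ s\le t-d_v^i\},\qquad U_t^i=g_t^i(M_t^i).
$$
We fix an integer $d\geq1$ larger than all delays.

A *plant of size $(m,r)$* has all variables and actions in $\{0,1\}^m$. It consists of arbitrary kernels $P_t^v$ and arbitrary real costs $c_t$ of range $r$. The team chooses a strategy $\boldsymbol g=(g_t^i)$ to minimize
$$
\mathcal J(\boldsymbol g)=\mathbb E^{\boldsymbol g}\Big[\sum_{t=0}^T c_t(X_{t-r:t},U_{t-r:t})\Big].
$$
For fixed $(m,r)$, a plant is specified by $O(T)$ real parameters.

**Remark 1.** An agent can recompute its own past actions, so we omit them from its memory. Sharing of an action is modeled by a variable driven by that action. A noiseless copy is one admissible kernel for this variable. Costs with $r\geq1$ include penalties on changes of state or action.

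**Definition 1.** $\mathcal N_{m,r}(T)$ is the least size of a set of strategies that contains an optimal strategy for every plant of size $(m,r)$ and horizon $T$.

A strategy of agent $i$ *uses $n$ states* if it is generated by a time-varying machine with $n$ states. The machine updates its state from the new data $M_t^i\setminus M_{t-1}^i$, and $U_t^i$ is a function of the updated state.

The set in Definition 1 need not have any particular description. Thus a lower bound on $\mathcal N_{m,r}$ applies to every structural result, including those whose statistics depend on the plant.

**Problem 1.** Given a network, determine how $\mathcal N_{m,r}(T)$ grows with $T$, and whether optimal strategies can use a number of states independent of $T$.

We now define the graph test. A variable is *observed* if it lies in some $O^i$. It is *live* if a directed path of parent-to-child edges, possibly empty, leads from it to an observed variable or to a directed cycle. It is *hidden* if it is live and not observed. The *family* of a live variable $v$ is
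$$
F(v)=\{v\}\cup\{w:(w,\ell)\text{ is a parent of }v\}\cup\bigcup_{j\in D_v}O^j .
$$
All members of $F(v)$ are live.

**Definition 2.** The *interaction graph* $H$ has the live variables as vertices. Two variables are adjacent if they lie in one family $F(v)$ or in one set $O^j$. An agent with $O^i=\emptyset$ is *blind*. Every other agent belongs to the component of $H$ that contains $O^i$.

**Definition 3.** Unroll the network over all integer times. Two hidden nodes are *linked* if they are joined by a chain of hidden nodes in which each consecutive pair is contained in one kernel of a live variable. A hidden variable $w$ is *persistent* if $(w,0)$ is linked to $(w,t)$ for some $t\ne0$.

For example, a hidden state that depends on its own past is persistent. By shift invariance, a hidden neighbor in $H$ of a persistent variable is persistent.

**Definition 4.** Agent $i$ *filters* $y\in O^i$ if $H$ has a path $y,w_1,\dots,w_l$, with $l\ge1$, such that $w_1,\dots,w_l\notin O^i$ and $w_l$ is observed or persistent. The network is of

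- *type 1* if no variable is filtered;
- *type 2* if some variable is filtered, and every filtered variable is observed by all agents of its component;
- *type 3* otherwise.

**Remark 2.** The type can be found in polynomial time. For each two hidden nodes contained in one kernel of a live variable, join their variables by an edge labeled with the signed time difference. A variable is persistent exactly when its component has a closed walk with nonzero total label, which a spanning tree detects. The other conditions are reachability tests.

## III. Reduction Using Prescriptions

In this section the network is of type 1 or 2, and $(m,r)$ is fixed. *Bounded* means bounded independently of $T$ and of the plant.

### A. Decomposition of the Network

**Lemma 1.** *Fix the strategies of all agents outside one component of $H$. The problem faced by the agents of this component is that of a plant of size $(m,r+|\mathcal V|)$ on this component alone.*

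*Proof.* Variables that are not live are unobserved, lie on no cycle, and have no live children. Averaging them out gives costs of range at most $r+|\mathcal V|$ that involve only live variables and actions. The actions of blind agents are constants, which we absorb into the kernels and costs.

Once control laws are substituted, the kernel of a live variable $v$ involves only variables of $F(v)$, which is a clique of $H$. Hence different components are independent under every strategy. Averaging the costs over the other components proves the claim. ∎

Starting from an optimal strategy, we may therefore treat the components in turn, replacing the strategy of each by any optimal strategy of its own plant. Until Theorem 1, we assume that all variables are live, $H$ is connected, and no agent is blind. Let $C$ be the set of filtered variables. Every agent observes all of $C$.

**Lemma 2.** *Let $Z$ be a component of $H-C$ whose set $Y$ of observed variables is nonempty. Then $Z$ has no persistent variable, and every agent that observes a variable of $Z$ has $O^i=C\cup Y$.*

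*Proof.* Let agent $i$ observe a variable of $Z$. Since $O^i\setminus C$ is a clique, it lies in $Z$. Suppose that some $w\in Z\setminus O^i$ is observed or persistent. Take a path in $Z$ from $O^i$ to $w$. Its last vertex in $O^i$ is filtered by $i$, which contradicts $Z\cap C=\emptyset$. ∎

We call the agents with $O^i=C\cup Y$ the *group* of $Z$. An agent in no group observes exactly $C$.

### B. Analysis for a Group

Fix a group and the strategies of all other agents. Let $A_t=X^C_{0:t-d}$. Each member of the group knows $(A_t,X^Y_{0:t-d})$, and the rest of its memory has time stamps in $(t-d,t]$.

A *prescription* $\Gamma_t$ specifies, for each member, a map from this recent data to an action. The number of prescriptions is bounded. As in [7], strategies of the group correspond to strategies of a coordinator who chooses $\Gamma_t$ from $(A_t,X^Y_{0:t-d},\Gamma_{0:t-1})$. Put
$$
b=2d+r+|\mathcal V|+1,\qquad S_t=(X^Y_{t-b:t-d},\Gamma_{t-b:t-1}).
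$$
The variable $S_t$ takes a bounded number of values.

**Lemma 3.** *The group has a best response of the form $\Gamma_t=\psi_t(A_t,S_t)$.*

*Proof.* Call the kernel of $(v,s)$ *local* if $F(v)$ meets $Z$. In that case $F(v)\subseteq Z\cup C$, so each driver of $v$ belongs to the group or observes exactly $C$. The other kernels involve neither $Z$ nor the actions of the group. The laws of the other agents do not involve $Z$.

Put two local kernels in the same *block* if they contain equal or linked hidden nodes. A local kernel without hidden nodes is a block by itself. By Lemma 2, a class of linked nodes in $Z$ has at most one node of each variable. Hence the nodes of a block lie in a time interval of length at most $|\mathcal V|+1$.

Fix a history $(a,y,\gamma_{0:t})$ of the coordinator that has positive probability. The conditional law of the remaining variables up to time $t$ is proportional to the product of the kernels, with the group's actions given by $\gamma_{0:t}$. Call a block *old* if all its nodes have time at most $t-d-r$.

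The hidden nodes of an old block occur in no other kernel, in no control law, and not in $c_t$. Its other nodes and its actions are determined by $(a,y,\gamma_{0:t})$. Summing over its hidden nodes thus gives a constant, which cancels on normalization. All remaining kernels, and the cost $c_t$, involve $y$ and $\gamma_{0:t}$ only at times $t-b$ and later.

Consequently, the conditional expectation of $c_t$ and the conditional law of the next observation $X^{C\cup Y}_{t+1-d}$ depend only on $(A_t,S_t,\Gamma_t)$. Moreover, $(A_{t+1},S_{t+1})$ is a function of this triple and that observation. So $(A_t,S_t)$ is the state of a Markov decision process with action $\Gamma_t$, and backward induction proves the claim. ∎

### C. Dynamic Programming and the Number of Candidates

Apply Lemma 3 to each group in turn. In the resulting optimal strategy, a second coordinator who knows only $A_t$ chooses two things at each time:

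- for each group, a map from $S_t$ to $\Gamma_t$;
- for each agent in no group, a map from its recent data to an action.

This coordinator faces a partially observed Markov decision process (POMDP). Its state consists of $X_{t-b:t}$, $U_{t-b:t-1}$ and the variables $S_t$ of all groups. Its observation is $X^C_{t-d}$. Its state, observation and action sets are bounded. The translation of its policies into team strategies does not depend on the plant.

To count its optimal policies, we use the following notion. A *comparison procedure* has $R$ rounds. In each round it finds the signs of at most $L$ polynomials of degree at most $K$ in the $p$ parameters of the plant. The polynomials may depend on earlier signs. The output is a function of all the signs.

**Lemma 4.** *If $L\ge p$ and $K\geq1$, such a procedure has at most $(22KL)^{pR}$ outputs.*

*Proof.* By Warren's theorem [15], in the form given in [16], a list of $L\ge p$ polynomials of degree at most $K$ in $p$ real variables has at most $(8eKL/p)^p$ sign vectors in $\{-,0,+\}^L$. Apply this bound in each round, for each outcome of the earlier rounds. ∎

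**Theorem 1.** *Fix a network and any size $(m,r)$.*

*(a) If the network is of type 1, every plant has an optimal strategy in which each agent uses a bounded number of states, and $\log\mathcal N_{m,r}(T)=O(T)$.*

*(b) If it is of type 2, every plant has an optimal strategy in which each component follows an optimal policy of a POMDP of bounded size, and $\log\mathcal N_{m,r}(T)=O(T^3)$.*

*Proof.* By Lemma 1, candidate sets for the components can be multiplied, with a further factor $2^{O(T)}$ for blind agents. It therefore suffices to treat one component.

(a) Here $C=\emptyset$, so the agents form one group, and Lemma 3 gives $\Gamma_t=\psi_t(S_t)$. Each agent stores $S_t$ and its own recent data. There are $2^{O(T)}$ sequences $(\psi_t)$.

(b) Solve the POMDP by backward induction on its tree of histories. Suppose that the decisions after time $t$ have been chosen for all histories. For a history at time $t$ and an action, consider the expected remaining cost multiplied by the probability of the observations in that history, given its actions. This is a polynomial of degree $O(T)$ in the $O(T)$ parameters.

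At each history, choose the first minimizing action. This takes $2^{O(T)}$ comparisons in total at time $t$. Lemma 4 with $R=T+1$ gives $2^{O(T^3)}$ possible policies. ∎

## IV. Construction of Hard Plants

In this section, a *constant* depends only on the network. We take $m$ and $r$ to be sufficiently large constants, and we allocate the bits of nodes and actions as they are needed. A *fresh* bit is one not used before.

Our kernels are perturbations of a reference law $\mathbb P^0$ under which all bits of all nodes are independent. Each bit is fair unless we specify another probability in $(0,1)$. A *sign* is a fair bit written as $\pm1$. All kernels will be strictly positive, so every memory has positive probability under every strategy.

### A. Rules and Circuits

There are finitely many strategies. Hence, for fixed kernels and small $\varepsilon>0$, the minimizers of $\mathcal J_1+\varepsilon\mathcal J_2$ are the minimizers of $\mathcal J_2$ among those of $\mathcal J_1$. We may therefore rank finitely many costs by *priority*. The weights are chosen last, after the kernels.

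A *rule* sets one bit of $U_t^j$ equal to a given function of $U^j_{t-1}$ and of the part of $M_t^j$ with time stamps at least $t-r$. The cost of highest priority is always the number of violated rules. Its minimizers are exactly the strategies that obey all rules at all memories. A few action bits will be declared *free*. Every action bit that we do not mention is set to $0$ by a rule.

We use three kinds of *readers*:

1. Agent $j$ reads nodes of $O^j$ that have a common time stamp, at most $T-d$.
2. A live node $(v,t)$ reads the nodes contained in its kernel. It also reads $(w,t-1-d)$ for $w\in O^j$ and $j\in D_v$, because a rule can copy the required bits into $U^j_{t-1}$.
3. The final cost $c_T$ reads all nodes with time at least $T-r$.

Let $\{w,w'\}$ be an edge of $H$. Away from the ends of the horizon, $(w,t)$ and some node $(w',t')$ have a common reader, where $t'-t$ is fixed and $|t'-t|\le d+1$.

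**Definition 5.** A *check* is a $\{0,\pm1\}$-valued function of bits read by one reader. A *circuit* is a set of checks, using a constant number of checks and bits per time step, together with fresh signs called *keys*, such that:

1. each key is a factor of exactly two checks and occurs nowhere else;
2. each check is read by an agent or by the final cost, or is connected to such a check through shared keys.

The *weight* $W$ of the circuit is the product of its checks. It does not depend on the keys.

The weight involves the whole horizon. The next lemma shows that the final cost can nevertheless use it.

**Lemma 5.** *Consider at most three circuits, none of which involves the keys of another. There are rules and strictly positive kernels, indexed by $\delta\in(0,1)$, with the following properties.*

*(a) All strategies that obey the rules induce the same law $\mathbb P^\delta$ of the nodes, and $\mathbb P^\delta\to\mathbb P^0$ as $\delta\to0$.*

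*(b) For each circuit there are an integer $h$ and a function $\Pi$ of the arguments of $c_T$ such that*
$$
\lim_{\delta\to0}\delta^{-h}\,\mathbb E^\delta[\Pi G]=\mathbb E^0[WG] \tag{1}
$$
*for every function $G$ of the observed nodes that does not depend on the keys of this circuit.*

*Proof.* Every hidden variable has a live child. Fix one such edge for each hidden variable. Consider one circuit. From each node that reads one of its checks, follow the fixed edges, and stop at the first node that is observed or has time at least $T-d$. Let $\mathcal R$ be the set of nodes visited, including the starting nodes, and put $h=|\mathcal R|$.

Give each $\nu\in\mathcal R$ a fresh sign $\mu_\nu$. Let $\phi_\nu$ be the product of $\mu_\nu$, the signs $\mu_{\nu'}$ of its immediate predecessors on these routes, and the checks read by $\nu$. Multiply the reference kernel of $\nu$ by $1+\delta\phi_\nu$.

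Do this for every circuit. Each factor is positive and has mean $1$ over its own sign $\mu_\nu$, so the result is a kernel. The kernels use only those action bits that rules copy from nodes. This proves (a).

Let $\Pi$ be the product of the checks read by agents or by the final cost, and of the signs $\mu_\nu$ at the stopping nodes. Each of these factors can be read by an agent or by the final cost. Rules make each agent keep the running product of its factors in two action bits. Thus $\Pi$ is a function of the arguments of $c_T$. Since each $\mu_\nu$ occurs twice,
$$
\Pi\prod_{\nu\in\mathcal R}\phi_\nu=W .
$$

Form a graph on $\Pi$ and the $\phi_\nu$. Join two of them if they share a key, or share the sign $\mu_\nu$ of a hidden node. This graph is connected. Indeed, Definition 5 connects the factor of each reading node to $\Pi$, and every node of a route before its last is hidden.

Now expand the density $\prod_{\nu\in\mathcal R}(1+\delta\phi_\nu)$. For a proper subset $\mathcal R'\subsetneq\mathcal R$, some edge of the graph leaves $\{\Pi\}\cup\{\phi_\nu:\nu\in\mathcal R'\}$. The corresponding sign occurs exactly once in $\Pi\prod_{\nu\in\mathcal R'}\phi_\nu$. It occurs neither in $G$ nor in the factors of another circuit. Hence this term has mean zero under $\mathbb P^0$.

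Only the full product remains. It contributes $\delta^h\mathbb E^0[WG\rho_\delta]$, where $\rho_\delta$ is the density factor of the other circuits. Since $\rho_\delta\to1$, we obtain (1). ∎

Our basic circuit is a *wire*. Let $w_0,\dots,w_l$ be a path in $H$, with $l\geq1$ and $w_0$ observed. Given a time stamp for either end, choose the other time stamps so that consecutive nodes have a common reader. Choose a bit $z_j$ at the node of $w_j$, and a key $\sigma_j$ there for $j<l$. Put $\sigma_l=1$. The checks are $\sigma_0$, read by an observer of $w_0$, and
$$
\sigma_j\sigma_{j+1}\,\mathbb I[z_j=z_{j+1}],\qquad 0\le j<l .
$$
This is a circuit of constant duration with weight $\mathbb I[z_0=\dots=z_l]$. Its keys lie on $w_0,\dots,w_{l-1}$.

### B. Threshold Functions

We place wires at multiples of a constant $B$. For each persistent variable $w$, fix a chain that links $(w,0)$ to some $(w,\Delta_w)$ with $\Delta_w>0$. Take $B$ to be a multiple of all $\Delta_w$, so large that $B/4$ exceeds $d$ plus the duration of any wire or any of these chains, including their readers. Take $r\ge2B$.

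**Lemma 6.** *Suppose that agent $i$ filters $y$. Let $T=(n+1)B$, and let $x_s$ be a bit of the node $(y,sB)$ for $s=1,\dots,n$. For any reals $\lambda_1,\dots,\lambda_n$, there is a circuit, with all keys on variables outside $O^i$, such that*
$$
\mathbb E^0[W\mid M_T^i]=\kappa\exp\Big(\sum_{s=1}^n\lambda_sx_s\Big) \tag{2}
$$
*for some $\kappa>0$. Apart from the $x_s$, the circuit uses only fresh bits.*

*Proof.* Take the path $y,w_1,\dots,w_l$ of Definition 4. We will compare $x_s$ with a fresh bit $\zeta_s$ that lies outside $O^i$ and has odds $\mathbb P^0(\zeta_s=1)/\mathbb P^0(\zeta_s=0)=\exp\lambda_s$.

*Case 1: some $w_j$ is observed.* For each $s$, lay a wire from $w_j$ back to $y$. Its first bit is $\zeta_s$, its last bit is $x_s$, and its other bits are fresh and fair. The union of these wires is a circuit. Agent $i$ sees none of its bits except the $x_s$. The $s$th wire therefore contributes a constant times $\mathbb P^0(\zeta_s=x_s\mid x_s)$, which gives (2).

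*Case 2: all $w_j$ are hidden.* Then $w_l$ is persistent, and so is $w=w_1$. There is a fixed offset $\ell$ such that $(y,sB)$ and $\nu_s=(w,sB+\ell)$ have a common reader. Concatenate shifted copies of the chain fixed for $w$ to obtain a walk through $\nu_1,\dots,\nu_n$. It visits each node a constant number of times at most.

Put a key on each position of the walk except the first. For each step, take as a check the product of the keys at its ends. The last key also forms a check read by the final cost. These checks form a circuit with weight $1$.

For each $s$, place $\zeta_s$ and one more key $\sigma_s$ on $\nu_s$. Multiply one existing check whose reader reads $\nu_s$ by $\sigma_s$, and add the check $\sigma_s\mathbb I[\zeta_s=x_s]$. If $n=1$, let the final cost read $\sigma_1$ directly instead of using a walk. The resulting circuit has weight $\prod_s\mathbb I[\zeta_s=x_s]$, which gives (2). ∎

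**Theorem 2.** *Suppose that agent $i$ filters $y$, and that $m,r$ are sufficiently large constants. Let $T$ and $x=(x_1,\dots,x_n)$ be as in Lemma 6. For every linear threshold function $f$, some plant with positive kernels has a unique optimal strategy, and in it a fixed bit of $U_T^i$ equals $f(x)$.*

*Proof.* Write $f(x)=\mathbb I[\sum_s\lambda_sx_s>\lambda_0]$, where equality never occurs. Apply Lemma 5 to the circuit of Lemma 6. Let $q\in\{0,1\}$ be a free bit of $U_T^i$. Give second priority to the cost
$$
q\,\big(\kappa\exp\lambda_0-\delta^{-h}\Pi\big). \tag{3}
$$
The bit $q$ is a function of $M_T^i$, so it does not depend on the keys. By (1) and (2), the expectation of (3) tends to
$$
\kappa\,\mathbb E^0\Big[q\Big(\exp\lambda_0-\exp\sum_s\lambda_sx_s\Big)\Big].
$$
The unique minimizer of this limit is $q=f(x)$. There are finitely many choices of $q$, so it is also the unique minimizer for small $\delta$. ∎

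### C. Arbitrary Boolean Functions

In a network of type 3, we give two agents independent questions. The filtering agent commits to its answer first. Theorem 2 then makes it certify later events on which the two questions coincide. This forces both agents to answer by the same function, and a single real parameter selects that function.

**Theorem 3.** *Suppose that agent $i$ filters $y$, and that an agent $k$ of the same component does not observe $y$. Let $m,r$ be sufficiently large constants, and let $T=(2n+1)B$. There is a fixed string $x'$ of $n$ bits in $M_T^k$ with the following property. For every $f:\{0,1\}^n\to\{0,1\}$, some plant with positive kernels has a unique optimal strategy, and in it a fixed bit of $U_T^k$ equals $f(x')$.*

*Proof.* *Step 1: the questions.* For $s=1,\dots,n$, take a bit $x_s$ of $(y,sB)$ and a bit $\tilde x_s$ of $(y,(n+s)B)$. Take a shortest path in $H$ from $y$ to $O^k$. Only its last vertex is observed by $k$.

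For each $s$, lay a wire along this path with first bit $\tilde x_s$ and all other bits fresh. Call its last bit $x'_s$. The union of these wires is the *test circuit*. Its weight $W$ indicates that the bits agree along every wire.

Put $\tau=nB+d$. Agent $i$ knows $x$ at time $\tau$, while all nodes of the test circuit have time stamps in $(\tau,T-d]$.

Give $x_s$ and $x'_s$ the odds $2^{2^{s-1}}$ under $\mathbb P^0$. Then $x$ and $x'$ are independent, with the common law
$$
\pi(\xi)\propto2^{\operatorname{val}(\xi)},\qquad \operatorname{val}(\xi)=\sum_s2^{s-1}\xi_s .
$$
By uniqueness of binary expansions, distinct subsets of $\{0,1\}^n$ have distinct $\pi$-probabilities. Put $\theta=\pi(f^{-1}(1))$.

There are four free bits. The answer $a$ is a bit of $U_\tau^i$, which rules carry forward to $U_T^i$. The answer $a'$ is a bit of $U_T^k$. The bits $q_1,q_2$ belong to $U_T^i$.

*Step 2: the certificate.* Both $\mathbb I[\operatorname{val}(x)\ge\operatorname{val}(\tilde x)]$ and $\mathbb I[\operatorname{val}(x)\le\operatorname{val}(\tilde x)]$ are threshold functions of the $2n$ bits $(x,\tilde x)$. Take a circuit from Lemma 6 for each, and apply Lemma 5 to all three circuits together. Give second priority to the sum of the two costs (3) for $q_1$ and $q_2$. As in Theorem 2, for small $\delta$ this determines both bits, and
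$$
q_1q_2=\mathbb I[x=\tilde x]. \tag{4}
$$
It places no restriction on $a$ or $a'$.

*Step 3: the answers.* Let $\Pi$ and $h$ belong to the test circuit. Give last priority to
$$
\delta^{-h}\Pi\,q_1q_2\,\mathbb I[a\ne a']+\varepsilon(a-\theta)(a'-\theta). \tag{5}
$$
The keys of the test circuit appear after $a$ is chosen, and agent $k$ does not observe them. Thus, under (4), the function $q_1q_2\mathbb I[a\ne a']$ does not depend on these keys. By Lemma 5, the expectation of (5) tends to
$$
\mathbb E^0\big[W\,\mathbb I[x=\tilde x]\,\mathbb I[a\ne a']\big]+\varepsilon\,\mathbb E^0\big[(a-\theta)(a'-\theta)\big]. \tag{6}
$$

Let $\omega$ collect all node bits with time at most $\tau$, except $x$. Let $\omega'$ collect the later bits of $M_T^k$, except $x'$. Then $a=a(x,\omega)$ and $a'=a'(x',\omega,\omega')$. Neither $\omega$ nor $\omega'$ contains a bit used by the test circuit.

For every $(\xi,\omega,\omega')$, it is therefore possible that $x=\tilde x=x'=\xi$ and $W=1$. The first term of (6) is nonnegative, and it vanishes exactly when
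$$
a(\xi,\omega)=a'(\xi,\omega,\omega')\quad\text{for all }\xi,\omega,\omega'. \tag{7}
$$
Since $x$, $x'$ and $\omega$ are independent, (7) turns the second expectation in (6) into
$$
\mathbb E^0\Big[\Big(\sum_\xi\pi(\xi)\,a(\xi,\omega)-\theta\Big)^2\Big].
$$
By the choice of $\pi$ and $\theta$, this is zero exactly when $a(\cdot,\omega)=f$ for every $\omega$.

The pair $a=f(x)$, $a'=f(x')$ is feasible. Hence it is the unique minimizer of (6) for small $\varepsilon$. Fix such an $\varepsilon$. Next fix $\delta$ so small that Step 2 applies and that, under (4), this pair uniquely minimizes the expectation of (5). Finally, choose the priority weights. All free bits are now determined, and the rules determine the rest. ∎

## V. The Classification and Its Consequences

**Theorem 4.** *For every network of Section II there are $m_0,r_0$ such that the following holds for all fixed $m\ge m_0$ and $r\ge r_0$.*

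1. *For type 1, $\log\mathcal N_{m,r}(T)=\Theta(T)$. Every plant has an optimal strategy that uses a number of states bounded independently of $T$.*
2. *For type 2, $\log\mathcal N_{m,r}(T)$ is $\Omega(T^2)$ and $O(T^3)$.*
3. *For type 3, $\log\mathcal N_{m,r}(T)=2^{\Theta(T)}$.*

*For types 2 and 3, there are plants in which some agent needs $2^{\Omega(T)}$ states to act optimally. The upper bounds hold for all $m$ and $r$. The type is computable in polynomial time.*

*Proof.* The upper bounds follow from Theorem 1 and from the total number $2^{2^{O(T)}}$ of strategies. Remark 2 gives the algorithm.

For the lower bounds, note that a plant extends to any longer horizon if later nodes are independent and later actions are fixed by rules. So we may take $n=\Theta(T)$ in Theorems 2 and 3. A candidate set must contain every strategy that is the unique optimum of some plant.

Rules can force any sequence of actions, which gives $2^{\Omega(T)}$ such strategies in every network. There are $2^{\Omega(n^2)}$ threshold functions of $n$ bits [18], so Theorem 2 gives the bound for type 2. Theorem 3 gives $2^{2^n}$ such strategies for type 3.

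For the number of states, apply Theorem 2 to $\mathbb I[\operatorname{val}(x)\ge\operatorname{val}(\tilde x)]$, and fix all other observed bits. At time $nB+d$, agent $i$ has received $x$ and none of $\tilde x$. Any two values of $x$ require different final actions for some $\tilde x$. Hence the agent needs $2^n$ states. ∎

The lower bound also restricts exact algorithms, without any assumption from complexity theory.

**Corollary 1.** *For a network of type 3 and $m,r$ as in Theorem 4, any comparison procedure that outputs an optimal strategy for every plant satisfies $R\log(2KL)=2^{\Omega(T)}$. In particular, if the number of rounds and the degrees are polynomial in $T$, some round makes a doubly exponential number of comparisons.*

*Proof.* Combine Theorem 4 with Lemma 4, using $p=O(T)$ and replacing $L$ by $\max(L,p)$. ∎

We next consider the two-agent model of [1] with one-directional sharing. Agent 1 receives the observations and actions of agent 2 with a fixed delay, and the costs have the usual form $c_t(X_t,U_t^1,U_t^2)$.

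**Corollary 2.** *In this model, with sufficiently large fixed alphabets and time-varying dynamics, every set of candidate optimal strategies has size $2^{2^{\Omega(T)}}$. The same holds with decoupled dynamics and noisy local sensors. If the dynamics are decoupled and agent 1 observes its own state, $2^{O(T^3)}$ candidates suffice.*

*Proof.* The shared actions are functions of the shared observations, so we may omit them. In the first two cases, $O^1=\{Y^1,Y^2\}$ and $O^2=\{Y^2\}$. The variable $Y^1$ is adjacent to a persistent state, so agent 1 filters it. The network is therefore of type 3.

To remove the range $r$ from the costs, enlarge the state so that it stores the states, sensor outputs and actions of the last $r$ steps, together with the current sensor outputs. Each sensor then reads its own current coordinate. In the decoupled case, do this within each subsystem. The alphabets remain bounded, and every strategy keeps its expected cost.

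In the last case, $O^1=\{X^1,Y^2\}$, and the only neighbor of $X^1$ in $H$ is $Y^2$. So only $Y^2$ is filtered, and both agents observe it. Theorem 1(b) applies. ∎

The belief on beliefs in [1] thus gives a time-invariant domain, but neither it nor any replacement can avoid doubly exponentially many candidates. Among these three models, only the one with a perfectly observed local state escapes.

**Remark 3.** The test is easily applied to other models.

- If every agent observes every variable, with arbitrary delays, the network is of type 1. So is a collection of independent, locally observed subsystems. These are the settings of [3]–[5].
- Delayed sharing of noisy observations of a hidden Markov state [6] is of type 2. So is control sharing between locally observed subsystems [8], since only the shared variables are filtered.
- Any network with $\emptyset\ne O^3\subsetneq O^2\subsetneq O^1$ is of type 3, whatever its dynamics. A variable of $O^2\setminus O^3$ is adjacent to one of $O^1\setminus O^2$, so agent 2 filters it. Thus, for finite-range costs, the last case of Corollary 2 does not extend to three levels of nesting.

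**Remark 4.** The lower bounds concern exact optimality and time-varying plants. The plants of Theorem 3 use numbers with exponentially many digits, as any doubly exponential family with $O(T)$ parameters must. The upper bounds hold at unlimited precision. For a general network restricted to $r=0$, or to noiseless sharing of actions, we claim only the upper bounds.

## VI. Conclusions

We classified finite networks with fixed delays, time-varying dynamics and finite-range costs by the size of their best exact structural result. The outcome depends only on which variables are filtered and who observes them. When filtered variables are absent or commonly observed, a person-by-person reduction followed by a coordinator removes the doubly exponential search. Otherwise, for large enough alphabets and cost range, optimal strategies include arbitrary Boolean functions, and no reduction can remove it.

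The exact growth for type 2, between $T^2$ and $T^3$, remains open. So do the corresponding classifications for time-invariant plants and for general networks with costs of range zero.
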